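# Shifted Tangents: A Short Proof of Universal Acceleration for Optimistic Online-to-Batch Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the optimistic online-to-batch conversions of Yan, Zhao and Zhou (2025). Their main theorem states that online gradient descent, with one gradient per round and no knowledge of smoothness, converges at rate $O(LD^2/T^2)$ on smooth convex objectives and $O(GD/\sqrt T)$ on Lipschitz ones. We give a simpler proof for the same algorithm, under the same assumptions, with explicit constants. It has three steps: *(i)* summing tangents by parts gives a conversion whose evaluation points can be shifted freely; *(ii)* one Cauchy–Schwarz inequality per round handles the adaptive step size; *(iii)* a shift of total squared length at most $4D^2$ cancels the resulting bound exactly. The proof uses no recursion between query points, no self-confident summation lemma and no co-coercivity inequality. It also shows that the method needs no horizon and adapts to Hölder smoothness. Finally, the other conversions of that paper follow from step *(i)*.

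## 1 Introduction

We consider the problem

$$\min_{x\in\mathcal X} f(x), \tag{1}$$

where $f$ is convex and $\mathcal X\subseteq\mathbb R^m$ is closed and convex. A first-order method is judged by how far the value of its output exceeds the minimum after $T$ rounds.

### 1.1 Accelerated and Universal Convergence

The optimal rate for (1) is $O(T^{-1/2})$ when $f$ is Lipschitz. It improves to $O(T^{-2})$ when $f$ is smooth (Nesterov, 1983). A method is *universal* if it attains both rates without being told which case holds or what the constants are (Nesterov, 2015).

### 1.2 Online-to-Batch Conversion for Universality

An online-to-batch (O2B) conversion bounds the optimization error by the regret of an online learner. Cutkosky (2019) queried gradients at running averages of the learner's decisions. Kavis et al. (2019) and Joulani et al. (2020) combined such averaging with optimistic learners to obtain optimal universal methods.

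Yan, Zhao and Zhou (2025), henceforth YZZ, move the optimism into the conversion, so that online gradient descent suffices. As they note, their first conversion (their Theorem 1) reaches the same intermediate result as Wang and Abernethy (2018). Their development culminates in a further conversion (their Theorem 4) and the resulting universal guarantee with one gradient per round (their Theorem 5). We take this guarantee, together with the conversion behind it, as their main theorem.

### 1.3 Our Contributions

YZZ bound the online terms by a quantity $2DS_n$ built from gradient differences. They then control it by negative Bregman divergences, using co-coercivity. We observe that the conversion error is a sum of *affine* functions whose slopes are those same gradient differences, up to known weights. Moving the points at which these functions are evaluated therefore subtracts exactly $2DS_n$. Both rates can be read off from what remains. Table 1 compares the two proofs.

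**Table 1.** Ingredients of the two proofs of YZZ's Theorem 5.

| Task | YZZ (Appendices A, B.5–B.7) | This paper (Appendix A) |
|---|---|---|
| Conversion | Three-term recursion for the query points, then telescoping with Bregman remainders | Summation by parts of tangents |
| Adaptive step size | Summation by parts of distances, a step-size index correction, AM–GM, the self-confident lemma | One Cauchy–Schwarz inequality per round |
| Removing $2DS_n$ | Negative Bregman terms, co-coercivity, a tuned AM–GM | Exact cancellation |
| Facts quoted | Proximal inequality, self-confident lemma, co-coercivity | Projection inequality, descent lemma |

Our results are the following.

- We prove the main theorem at full strength (Theorem 2). Appendix A contains the whole proof.
- One conversion (Theorem 1) contains YZZ's Theorems 1 and 4, which they prove separately. It also leads to a short analysis of their strongly convex method, with the corrections listed in Remark 2.
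- The proof shows that the universal method needs no horizon and attains the optimal Hölder rates (Corollary 2).

**Organization.** Section 2 fixes notation and recalls the algorithm. Section 3 states the results, Section 4 relates the argument to earlier ones, and Section 5 concludes. The proofs are in the appendices.

## 2 Preliminary

This section records the setting of YZZ and the two elementary facts that we use.

### 2.1 Notations and Assumptions

**Notations.** The norm is Euclidean, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The function $f$ is convex on $\mathbb R^m$, and $x^\star$ minimizes it over $\mathcal X$. Where $f$ is not differentiable, $\nabla f$ denotes a chosen subgradient. We write $\mathcal D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

Take points $x_0,x_1,\ldots\in\mathcal X$ and weights $\alpha_t\ge0$ with $\alpha_1>0$. Put $A_t=\sum_{s=1}^t\alpha_s$, $A_0=0$, $\bar x_0=x_0$ and

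$$\bar x_t=\frac{A_{t-1}\bar x_{t-1}+\alpha_tx_t}{A_t},\qquad \tilde x_t=\frac{A_{t-1}\bar x_{t-1}+\alpha_tx_{t-1}}{A_t}. \tag{2}$$

With $d_t=x_t-x_{t-1}$, this gives $\bar x_t=\tilde x_t+\frac{\alpha_t}{A_t}d_t$. The gradient, the tangent and the weighted gradient difference of round $t$ are

$$g_t=\nabla f(\tilde x_t),\qquad \ell_t(x)=f(\tilde x_t)+\langle g_t,x-\tilde x_t\rangle,\qquad \Delta_t=\alpha_t(g_{t+1}-g_t).$$

By convexity, $\ell_t\le f$ everywhere.

**Assumption 1 (Bounded domain).** There is $D>0$ with $\|x-y\|\le D$ for all $x,y\in\mathcal X$.

**Assumption 2 (Smoothness).** $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^m$.

Under Assumption 2, integrating the gradient along a segment gives the descent lemma:

$$f(z)-\ell_t(z)\le\tfrac L2\|z-\tilde x_t\|^2\qquad\text{for all }z\in\mathbb R^m. \tag{3}$$

### 2.2 Optimistic Conversion with Online Gradient Descent

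YZZ's Algorithm 2 starts from $x_0\in\mathcal X$. In round $t\ge1$ it queries $g_t$ and sets

$$x_t=\Pi_{\mathcal X}\big[x_{t-1}-\eta_{t-1}\alpha_tg_t\big]. \tag{4}$$

Optimality of the projection gives $\langle\eta_{t-1}\alpha_tg_t+d_t,\;x^\star-x_t\rangle\ge0$, or equivalently

$$\alpha_t\langle g_t,x_t-x^\star\rangle\le\frac{\|x_{t-1}-x^\star\|^2-\|x_t-x^\star\|^2-\|d_t\|^2}{2\eta_{t-1}}. \tag{5}$$

The universal method uses the step sizes

$$\eta_t=\frac D{S_t},\qquad S_t=\Big(\sum_{s=1}^t\|\Delta_s\|^2\Big)^{1/2}. \tag{6}$$

YZZ leave implicit the case $S_{t-1}=0$, which always occurs at $t=1$. As in Rodomanov et al. (2024), an infinite step means that $x_t$ is any minimizer of $\langle g_t,\cdot\rangle$ over $\mathcal X$. Then (5) holds with right-hand side zero.

## 3 Shifted Conversion for Acceleration and Universality

Section 3.1 introduces the conversion, Section 3.2 applies it to the main theorem, and Section 3.3 treats strongly convex objectives.

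### 3.1 A Conversion for Convex Functions

Fix $n\ge1$ and set $\alpha_{n+1}=0$, so that $\tilde x_{n+1}=\bar x_n$ and $A_{n+1}=A_n$. The following bound holds for arbitrary points $x_0,\dots,x_n\in\mathcal X$. It is proved in Appendix A.1.

**Theorem 1 (Shifted conversion).** *For any $v_1,\dots,v_n\in\mathbb R^m$, let $z_t=\tilde x_t+\frac{\alpha_t}{A_t}v_t$. Then*

$$A_n\big[f(\bar x_n)-f(x^\star)\big]\le\sum_{t=1}^n\Big[\alpha_t\langle g_t,x_t-x^\star\rangle+\langle\Delta_t,d_t-v_t\rangle+A_t(\ell_{t+1}-\ell_t)(z_t)\Big]. \tag{7}$$

The shifts $v_t$ appear only in the analysis and may depend on the entire run. The choices $v_t=d_t$ and $v_t=0$ give the two convex conversions of YZZ; see Appendix B.1.

**Corollary 1.** *Let $\mathrm{Reg}_n=\sum_{t=1}^n\alpha_t\langle g_t,x_t-x^\star\rangle$.*

*(i) (YZZ's Theorem 1.)*

$$A_n[f(\bar x_n)-f(x^\star)]\le \mathrm{Reg}_n+\sum_{t=1}^nA_t\mathcal D_f(\bar x_t,\tilde x_t)\le \mathrm{Reg}_n+\sum_{t=1}^n\alpha_t\langle\nabla f(\bar x_t)-g_t,d_t\rangle.$$

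*(ii) (YZZ's Theorem 4, with $T=n+1$.)*

$$A_{n+1}[f(\tilde x_{n+1})-f(x^\star)]\le \mathrm{Reg}_n+\sum_{t=1}^n\langle\Delta_t,d_t\rangle-\sum_{t=1}^nA_t\mathcal D_f(\tilde x_t,\tilde x_{t+1}).$$

*(iii) (YZZ's Corollary 1.) Under Assumption 2, update (4) with $\alpha_t=t$ for $t\le n$ and $\eta_t=1/(4L)$ gives*

$$f(\bar x_n)-f(x^\star)\le \frac{4L\|x_0-x^\star\|^2}{n(n+1)}.$$

### 3.2 Universality with One Gradient per Round

The terms of (7) that do not involve the shifts are bounded together. The proof is in Appendix A.2.

**Lemma 1.** *Under Assumption 1, update (4) with step sizes (6) satisfies*

$$\sum_{t=1}^n\big[\alpha_t\langle g_t,x_t-x^\star\rangle+\langle\Delta_t,d_t\rangle\big]\le2DS_n.$$

The shifts $v_t=2D\Delta_t/S_n$ subtract exactly this amount in (7). This leads to the main theorem, whose proof is completed in Appendix A.3.

**Theorem 2 (Main theorem; YZZ's Theorem 5).** *Let $f$ be convex, let Assumption 1 hold, and let $T\ge2$. Run (4) with step sizes (6) and weights $\alpha_t=t$ for $t<T$, $\alpha_T=0$. Then*

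$$f(\tilde x_T)-f(x^\star)\le\begin{cases}\dfrac{8LD^2}{T(T-1)}&\text{under Assumption 2},\\[3mm] \dfrac{4\sqrt2\,GD}{\sqrt T}&\text{if }\|\nabla f\|\le G\text{ on }\mathcal X.\end{cases}$$

YZZ list the need to know $T$ as a limitation. However, $\tilde x_T=\bar x_{T-1}$, and the points $x_1,\dots,x_{T-1}$ do not depend on $\alpha_T$. The zero weight is therefore needed only in the analysis. Appendix B.2 proves the following.

**Corollary 2.** *Under Assumption 1, run (4) and (6) with $\alpha_t=t$ for all $t$. For every $n\ge1$, the point $\bar x_n$ satisfies the bounds of Theorem 2 with $T=n+1$. Moreover, if $\|\nabla f(x)-\nabla f(y)\|\le L_\nu\|x-y\|^\nu$ on $\mathbb R^m$ for some $\nu\in(0,1]$, then*

$$f(\bar x_n)-f(x^\star)\le\frac{8L_\nu D^{1+\nu}}{n^{(1+3\nu)/2}}.$$

**Remark 1 (Two gradients per round).** Appendix A also proves YZZ's Corollary 2, with the same constants. Let $\bar\ell_t$ be the tangent at $\bar x_t$. Since $\ell_{t+1}(\bar x_t)\le\bar\ell_t(\bar x_t)$, replacing $\ell_{t+1}$ by $\bar\ell_t$ in (9) gives an upper bound. The rest of the proof is unchanged, with $\Delta_t=\alpha_t(\nabla f(\bar x_t)-g_t)$ throughout, including in (6).

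### 3.3 Acceleration for Strongly Convex Functions

This part is not needed for Theorem 2. Let $\mathcal X=\mathbb R^m$ and let $f$ be $\lambda$-strongly convex. Put

$$\kappa=L/\lambda,\qquad \hat f=f-\tfrac\lambda2\|\cdot\|^2,\qquad h_t=\langle\nabla\hat f(\tilde x_t),\cdot\rangle+\tfrac\lambda2\|\cdot\|^2.$$

YZZ analyze the following update, started from $x_0=x_1$:

$$x_{t+1}=x_t-\frac{\alpha_t\nabla h_t(x_t)-M_t+M_{t+1}}{\lambda A_t},\qquad M_t=\alpha_t\nabla h_t(x_{t-1}). \tag{8}$$

Appendix B.3 derives their strongly convex conversion (their Theorem 2) and the following rate.

**Theorem 3.** *Under Assumption 2, run (8) with $\alpha_1=1$ and $\alpha_t=cA_{t-1}$ for $t\ge2$, where $c>0$ and $\kappa c^2+c\le1$. Then*

$$f(\bar x_n)-f(x^\star)\le L\|x_1-x^\star\|^2\exp\Big(-\frac{n-1}{1+1/c}\Big).$$

*In particular, $c=1/(2\sqrt\kappa)$ gives the factor $\exp\big(-(n-1)/(1+2\sqrt\kappa)\big)$.*

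**Remark 2 (Relation to YZZ's Theorem 3).** Our statement differs from their printed one in three ways.

- Update (8) restores a factor $\alpha_t$ before $\nabla h_t$ and a factor $\lambda$ inside $M_t$. Their proof uses both.
- Their exponent is obtained at $c=1/(2\sqrt\kappa)$, which is asymptotically the ratio chosen in their proof. For the printed ratio $1/(4\sqrt\kappa)$, we prove the bound only with $1+4\sqrt\kappa$ in the denominator.
- Our prefactor is $L$ in place of $O(\lambda)$. The latter cannot hold with an absolute constant, because at $n=1$ the error can equal $\frac L2\|x_1-x^\star\|^2$.

## 4 Discussions of Related Analyses

We first compare our argument with other proofs of universality, and then credit the ideas behind it.

### 4.1 Comparing with Previous Proofs of Universality

YZZ's proof is the only earlier one that we know for the method (4), (6). The closest analyses of other methods take one of two routes.

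The first route offsets the adaptive regret by negative terms in squared gradient differences. Joulani et al. (2020) do this for an optimistic learner that also uses one gradient per round. Martínez-Rubio and Orabona (2026) do it for comparator-adaptive learners. YZZ's proof is of this kind. It needs an adaptive regret bound, for which YZZ use the self-confident lemma of Auer et al. (2002), followed by co-coercivity and a balancing step.

The second route compares the actual step size with a threshold or virtual step size that depends on the unknown smoothness (Kavis et al., 2019; Rodomanov et al., 2024; Zhao et al., 2025). These accelerated methods use two gradients per round. The last two papers already obtain the Hölder rates for their methods, and all three allow noise.

Our proof has no balancing step and no threshold. It reaches inequality (10) from convexity and bounded diameter alone, with the same shifts for every function class. Regularity of $f$ enters only in the final estimate.

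### 4.2 Origins of the Three Steps

Splitting a tangent along the average (2) is standard in the analysis of accelerated methods (Tseng, 2008). Parts (i) and (iii) of Corollary 1 are essentially that classical argument, and we claim no novelty for them. Identity (9) is a primal counterpart of the optimistic follow-the-leader analysis of Wang and Abernethy (2018, Lemma 2). The surrogate $\hat f$ also appears in their work.

Foster et al. (2018) prove AdaGrad-type regret bounds from a single potential function. Lemma 1 follows that principle with a potential suited to (4). The bound $2DS_n$ itself appears in YZZ's proof.

Testing a tangent at a displaced point is the device behind the textbook proof of co-coercivity (Nesterov, 2018, Theorem 2.1.5). There the displacement depends on $L$. Ours is determined by the bound that it has to cancel.

What we add is the free shift in the conversion, its choice in hindsight, and the Cauchy–Schwarz proof of Lemma 1.

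## 5 Conclusion

The universal guarantee of YZZ follows from a summation by parts, a Cauchy–Schwarz inequality and a shift of evaluation points. The same argument covers Hölder smooth objectives and needs no horizon. We have treated exact gradients only. It would be interesting to see whether the shift also simplifies high-probability bounds, or the analysis on unbounded domains.

## A Proof of the Main Theorem

This appendix relies only on Section 2. All sums run over $t=1,\dots,n$.

### A.1 Proof of Theorem 1

Since $\ell_t$ is affine, (2) gives $\alpha_t\ell_t(x_t)=A_t\ell_t(\bar x_t)-A_{t-1}\ell_t(\bar x_{t-1})$. Sum by parts, using $A_0=0$ and $\ell_{n+1}(\bar x_n)=f(\bar x_n)$:

$$A_nf(\bar x_n)=\sum_t\alpha_t\ell_t(x_t)+\sum_tA_t(\ell_{t+1}-\ell_t)(\bar x_t). \tag{9}$$

In the first sum, $\ell_t(x_t)\le f(x^\star)+\langle g_t,x_t-x^\star\rangle$ because $\ell_t(x^\star)\le f(x^\star)$. In the second, $\ell_{t+1}-\ell_t$ has slope $g_{t+1}-g_t$, and $A_t(\bar x_t-z_t)=\alpha_t(d_t-v_t)$. Its $t$-th term therefore equals $\langle\Delta_t,d_t-v_t\rangle+A_t(\ell_{t+1}-\ell_t)(z_t)$. ∎

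### A.2 Proof of Lemma 1

Put

$$\rho_t=2D-\frac{\|x_t-x^\star\|^2}{2D}\in\Big[\frac{3D}2,\,2D\Big],\qquad q_t=\frac{\|d_t\|^2}{2D}\in\Big[0,\frac D2\Big].$$

In $\mathbb R\times\mathbb R^m$, the vector $(S_{t-1},\Delta_t)$ has norm $S_t$. The vector $(\rho_t-q_t,d_t)$ has norm at most $\rho_t$, because

$$(\rho_t-q_t)^2+2Dq_t=\rho_t^2-q_t(2\rho_t-q_t-2D)\le\rho_t^2.$$

By (5), and then Cauchy–Schwarz for these two vectors,

$$\begin{aligned}\alpha_t\langle g_t,x_t-x^\star\rangle+\langle\Delta_t,d_t\rangle&\le S_{t-1}(\rho_t-q_t)+\langle\Delta_t,d_t\rangle-S_{t-1}\rho_{t-1}\\&\le S_t\rho_t-S_{t-1}\rho_{t-1}.\end{aligned}$$

Since $S_0=0$, the sum telescopes to $S_n\rho_n\le2DS_n$. ∎

### A.3 Proof of Theorem 2

Let $n=T-1$, so that $\tilde x_T=\bar x_n$ and $A_t=t(t+1)/2$ for $t\le n$. Take $v_t=2D\Delta_t/S_n$, or $v_t=0$ if $S_n=0$. Then $\sum_t\langle\Delta_t,v_t\rangle=2DS_n$, so Theorem 1 and Lemma 1 give

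$$A_n[f(\bar x_n)-f(x^\star)]\le\sum_tA_t(\ell_{t+1}-\ell_t)\Big(\tilde x_t+\frac{\alpha_t}{A_t}v_t\Big),\qquad\sum_t\|v_t\|^2\le4D^2. \tag{10}$$

**Smooth case.** By $\ell_{t+1}\le f$ and (3), the $t$-th term is at most $\frac{L\alpha_t^2}{2A_t}\|v_t\|^2\le L\|v_t\|^2$. The sum is at most $4LD^2$.

**Non-smooth case.** The affine function $\ell_{t+1}-\ell_t$ is nonpositive at $\tilde x_t$, and its slope has norm at most $2G$. So the $t$-th term is at most $2Gt\|v_t\|$. By Cauchy–Schwarz, the sum is at most $4GD(\sum_tt^2)^{1/2}\le4GD\sqrt{nA_n}$.

Dividing by $A_n=T(T-1)/2$ gives both bounds. ∎

## B Proofs of the Remaining Results

### B.1 Proof of Corollary 1

*(i)* Take $v_t=d_t$ in Theorem 1, so that $z_t=\bar x_t$. By convexity,

$$(\ell_{t+1}-\ell_t)(\bar x_t)\le\mathcal D_f(\bar x_t,\tilde x_t)\le\langle\nabla f(\bar x_t)-g_t,\bar x_t-\tilde x_t\rangle.$$

Multiply by $A_t$ and use $A_t(\bar x_t-\tilde x_t)=\alpha_td_t$.

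*(ii)* Take $v_t=0$, and note that $(\ell_{t+1}-\ell_t)(\tilde x_t)=-\mathcal D_f(\tilde x_t,\tilde x_{t+1})$.

*(iii)* Summing (5) gives $\mathrm{Reg}_n\le2L\|x_0-x^\star\|^2-2L\sum_t\|d_t\|^2$. By (3), $A_t\mathcal D_f(\bar x_t,\tilde x_t)\le L\|d_t\|^2$. Insert both bounds in (i) and divide by $A_n$. ∎

### B.2 Proof of Corollary 2

Fix $n$. Resetting $\alpha_{n+1}$ to zero leaves $x_1,\dots,x_n$ unchanged, so Theorem 2 and (10) apply to $\bar x_n$.

In the Hölder case, integration along a segment gives $f(z)-\ell_t(z)\le\frac{L_\nu}{1+\nu}\|z-\tilde x_t\|^{1+\nu}$. Also $A_t(\alpha_t/A_t)^{1+\nu}=t\big(\frac2{t+1}\big)^\nu\le2^\nu n^{1-\nu}$ for $t\le n$. By (10) and Hölder's inequality,

$$A_n[f(\bar x_n)-f(x^\star)]\le\frac{2^\nu L_\nu n^{1-\nu}}{1+\nu}\sum_{t=1}^n\|v_t\|^{1+\nu}\le\frac{2^\nu L_\nu n^{1-\nu}}{1+\nu}\,n^{\frac{1-\nu}2}(2D)^{1+\nu}.$$

The claim follows from $4^\nu\le2(1+\nu)$ and $A_n\ge n^2/2$. ∎

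### B.3 Proof of Theorem 3

**Conversion.** As YZZ do, apply the convex conversion, Corollary 1(i), to $\hat f$. Then add $\lambda/2$ times Jensen's inequality $A_n\|\bar x_n\|^2\le\sum_t\alpha_t\|x_t\|^2$:

$$A_n[f(\bar x_n)-f(x^\star)]\le\sum_{t=1}^n\alpha_t[h_t(x_t)-h_t(x^\star)]+\sum_{t=1}^nA_t\mathcal D_{\hat f}(\bar x_t,\tilde x_t). \tag{11}$$

This step does not use the update or smoothness. The second inequality of Corollary 1(i) turns (11) into YZZ's Theorem 2.

**Regret.** Let $\theta=c/(1+c)$ and $R=\|x_1-x^\star\|$. Since $d_1=0$, we have $\alpha_td_t=\theta A_td_t$ for all $t\ge1$. In terms of $w_t=x_t-\theta d_t$, update (8) reads

$$\lambda(A_{t+1}w_{t+1}-A_tw_t)=-\alpha_{t+1}\nabla\hat f(\tilde x_{t+1}),\qquad w_1=x_1.$$

Thus $w_t$ minimizes the quadratic $Q_t=\frac\lambda2\|\cdot-x_1\|^2+\sum_{s=2}^t\alpha_sh_s$, whose Hessian is $\lambda A_tI$. For $t\ge2$, evaluating $\alpha_th_t=Q_t-Q_{t-1}$ at $x_t$ gives

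$$\alpha_th_t(x_t)=\min Q_t-\min Q_{t-1}+\tfrac\lambda2\big[\theta^2A_t\|d_t\|^2-A_{t-1}\|d_t+\theta d_{t-1}\|^2\big].$$

Sum over $t=2,\dots,n$, using $\min Q_1=0$ and $\min Q_n\le Q_n(x^\star)$. The other terms of (11) satisfy

$$h_1(x_1)-h_1(x^\star)=\langle\nabla f(x_1),x_1-x^\star\rangle-\tfrac\lambda2R^2\le\big(L-\tfrac\lambda2\big)R^2$$

because $\nabla f(x^\star)=0$, and $\mathcal D_{\hat f}(\bar x_t,\tilde x_t)\le\frac{L-\lambda}2\theta^2\|d_t\|^2$ by (3). Hence

$$A_n[f(\bar x_n)-f(x^\star)]\le LR^2+\frac\lambda2\sum_{t=2}^n\big[\kappa\theta^2A_t\|d_t\|^2-A_{t-1}\|d_t+\theta d_{t-1}\|^2\big].$$

**The last sum is nonpositive.** We have

$$\|d_t+\theta d_{t-1}\|^2\ge(1-\theta)\big(\|d_t\|^2-\theta\|d_{t-1}\|^2\big),$$

since the two sides differ by $\theta\|d_t+d_{t-1}\|^2$. Substitute this bound, and use $d_1=0$ and $A_{t-1}=(1-\theta)A_t$ for $t\ge2$. Each $A_t\|d_t\|^2$ with $t\ge2$ then has coefficient at most

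$$\kappa\theta^2-(1-\theta)^2+\theta(1-\theta)=(1-\theta)^2(\kappa c^2+c-1)\le0.$$

Therefore $f(\bar x_n)-f(x^\star)\le LR^2/A_n$. Finally, $1/A_n=(1-\theta)^{n-1}\le e^{-\theta(n-1)}$ and $\theta=1/(1+1/c)$. ∎
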